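\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{The Young--Tarjan--Orlin Conjecture for Tropical Optimization on Noncritical Random Digraphs with Application to Project Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\maketitle

\begin{abstract}
We study the average cost of solving a tropical optimization problem by following the solution of a parametrized inequality. For a single matrix, this is the minimum mean cycle algorithm of Young, Tarjan and Orlin. They conjectured in 1991 that its expected time on random digraphs with $n$ nodes and $m$ arcs is $O(m+n\log n)$, which is $n$ times less than their worst-case bound. We prove the conjecture for binomial random digraphs with mean degree bounded away from one, including the complete digraph. The weights are independent and have a bounded nonincreasing density, such as the uniform or the exponential density. The key result is that the optimal path to a node changes only $O(1)$ times in expectation. Above the critical degree, the result extends to problems with a random nonpositive constraint matrix of comparable density. For any fixed strongly connected digraph with uniform weights, we obtain the time bound up to the product of the maximum in-degree and the diameter. We apply the results to a random scheduling problem with a common release date and a common upper window boundary, and give a numerical example.
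\end{abstract}

\section{Introduction}

Optimization over idempotent semifields has accompanied tropical mathematics from its beginning, and scheduling has been one of its main sources of problems \cite{CG,Butkovic}. The basic problem is to minimize the form $\bm{x}^{-}\bm{A}\bm{x}$. Its minimum is the tropical spectral radius of $\bm{A}$, that is, the extreme cycle mean of the associated digraph.

Krivulin \cite{Krivulin} solves an extension with further terms in the objective function and with constraints that include $\bm{B}\bm{x}\leq\bm{x}$. He represents the objective value by a parameter $\theta$ and expands the matrix $(\theta^{-1}\bm{A}\oplus\bm{B})^{\ast}$ in powers of $\theta$. For matrices of order $n$, the expansion has $n$ terms, and his scheme evaluates them with $O(n^{2})$ matrix multiplications. This raises the question of how many terms a typical problem really needs.

The terms that are needed can be generated one by one with the parametric shortest path algorithm of Karp and Orlin \cite{KO}, as improved by Young, Tarjan and Orlin \cite{YTO}. On a digraph with $m$ arcs, its worst-case bound $O(nm+n^{2}\log n)$ is no better than that of Karp's method \cite{Karp}. However, experiments led the authors of \cite{YTO} to conjecture an expected time of $O(m+n\log n)$ on random graphs. Later comparisons placed the algorithm among the fastest in practice \cite{Dasdan,GGTW}.

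The conjecture motivated the work closest to ours, which concerns the complete graph with exponential weights. Mathieu and Wilson \cite{MW} found the limit distribution of the minimum cycle mean, and presented their analysis as a step towards the conjecture. Ding, Sun and Wilson \cite{DSW} showed that, with positive probability, the optimal cycle has length of order $\log^{3}n$, and its mean lies just beyond the point where expected path counts begin to grow exponentially. These papers describe the output of the algorithm, but do not bound its running time.

Other methods give nearly linear time for integer weights of polynomial size \cite{BCF}, fast approximations on graphs of small diameter \cite{AP}, and $m^{1+o(1)}$ time for testing one value of the parameter with real weights \cite{HLLZ}. They do not concern the parametric algorithm, and we know of no earlier proof of the conjectured bound, even for the complete digraph.

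In this paper, we prove the conjecture for binomial random digraphs whose mean degree is bounded away from one, with weights drawn from a bounded nonincreasing density. Above the critical degree, we also allow a nonpositive random matrix $\bm{B}$ of density comparable to that of $\bm{A}$. In algebraic terms, the tropical row sums of $(\theta^{-1}\bm{A}\oplus\bm{B})^{\ast}$ have on average a bounded number of essential terms over the whole feasible range of $\theta$. Mean degrees that tend to one, and graphs with a prescribed number of arcs, are not covered.

The proof avoids locating the optimum precisely. A scaling argument first bounds the number of path changes by the size of the final solution. For most nodes, the growth of the solution is then charged to the probability of closing the optimal cycle, an event that occurs only once. The remaining nodes are controlled by a comparison with independent uniform variables.

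Counting pivots by perturbing weights is familiar from smoothed analysis \cite{BCMRR}. The comparison is related to Sellke's construction for epidemics \cite{Sellke} and to invariance theorems for Poisson measures \cite{Privault}. We prove both steps in the form we need.

Section~\ref{S-DN} sets out the notation, the random model and the algorithm. Section~\ref{S-PR} contains the probabilistic lemmas. The main theorem and its special cases are in Section~\ref{S-APS}, and Section~\ref{S-PS} treats project scheduling.

\section{Definitions and notation}
\label{S-DN}

\subsection{Max-plus algebra and the parametrized inequality}

We work in the semifield $\mathbb{R}\cup\{-\infty\}$ with addition $\oplus=\max$, multiplication $+$, zero $\mathbb{0}=-\infty$ and identity $\mathbb{1}=0$. A vector $\bm{x}$ is regular if all its entries are finite, and then $\bm{x}^{-}$ is the row vector of their inverses. All entries of the vector $\bm{1}$ equal $\mathbb{1}$. For a matrix $\bm{C}$ of order $n$, we put
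$$
\bm{C}^{\ast}=\bm{I}\oplus\bm{C}\oplus\cdots\oplus\bm{C}^{n-1},
\qquad
\Tr(\bm{C})=\tr\bm{C}\oplus\cdots\oplus\tr\bm{C}^{n}.
$$
Expressions that contain bold symbols or the sign $\oplus$ are tropical. All others use ordinary arithmetic.

Consider the problem of finding regular vectors $\bm{x}$ that
\begin{equation}
\begin{aligned}
&\text{minimize}
&&\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r,
\\
&\text{subject to}
&&\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P}
\end{equation}
Write $\bm{C}_{\theta}=\theta^{-1}\bm{A}\oplus\bm{B}$. The following statement is established in the proof of the main theorem of \cite{Krivulin}.

\begin{theorem}
\label{T-K}
Let $\bm{q}$ and $\bm{h}$ be regular, and $\theta>\mathbb{0}$. Problem \eqref{P} has a regular feasible vector of objective value at most $\theta$ if and only if
\begin{equation}
r\leq\theta,
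\qquad
\Tr(\bm{C}_{\theta})\leq\mathbb{1},
\qquad
(\theta^{-1}\bm{q}^{-}\oplus\bm{h}^{-})\bm{C}_{\theta}^{\ast}(\theta^{-1}\bm{p}\oplus\bm{g})\leq\mathbb{1}.
\label{E-K}
\end{equation}
All such vectors are $\bm{C}_{\theta}^{\ast}\bm{u}$, where $\bm{u}$ is regular and
\begin{equation}
\theta^{-1}\bm{p}\oplus\bm{g}\leq\bm{u}\leq((\theta^{-1}\bm{q}^{-}\oplus\bm{h}^{-})\bm{C}_{\theta}^{\ast})^{-}.
\label{E-u}
\end{equation}
\end{theorem}

\subsection{Random matrices and their graphs}
\label{S-RM}

Let $f$ be a bounded nonincreasing probability density on $[0,\infty)$, and $F$ its distribution function. We take $f$ right-continuous, and zero on $(-\infty,0)$. By a change of scale, we assume that $f\leq1$.

Each off-diagonal position $(i,j)$ of $\bm{A}$ or of $\bm{B}$ is called a \emph{slot} from node $j$ to node $i$. A slot $e$ has type $\tau_{e}=1$ if it belongs to $\bm{A}$, and $\tau_{e}=0$ if it belongs to $\bm{B}$. The slots carry independent weights $w_{e}\in(0,\infty]$ with
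$$
\Prob(w_{e}\leq t)=\pi_{e}F(t),
\qquad t<\infty.
$$
Slots with $\pi_{e}=0$ are discarded. For a fixed real $a$, the corresponding entries are
$$
a_{ij}=a-w_{e},
\qquad
b_{ij}=-w_{e}.
$$
The diagonal entries are arbitrary, except that $b_{ii}\leq0$.

The slots of finite weight are the arcs of a digraph $G$. A path has no repeated nodes and may be empty. We write $|P|$, $w(P)$ and $\tau(P)$ for its number of arcs, total weight and total type.

Let $d>0$ be an upper bound for the sum of $\pi_{e}$ over the slots that enter any one node. Since $f\leq1$, for every node $i$ we have
\begin{equation}
\E\,\#\{P\text{ ending at }i:\ |P|=k,\ w(P)\leq t\}
\leq
\min\bigl(d^{k},(dt)^{k}/k!\bigr).
\label{E-count}
\end{equation}
We use this bound together with the inequality $k^{k}/k!\leq3^{k}$.

Let $\lambda^{\ast}$ be the least ratio of weight to total type over the cycles of positive type, or $\infty$ if there are none. Put $\mu=\max(a-\lambda^{\ast},a_{11},\ldots,a_{nn})$. Then $\Tr(\bm{C}_{\theta})\leq\mathbb{1}$ holds exactly when $\theta\geq\mu$. Define the \emph{height} of node $i$ by
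$$
z_{i}(\lambda)=\max\{\lambda\tau(P)-w(P):\ P\text{ ends at }i\}.
$$
For $\theta\geq\mu$, the entries of $\bm{C}_{\theta}^{\ast}\bm{1}$ are the numbers $z_{i}(a-\theta)$.

The function $z_{i}$ is convex and piecewise linear, vanishes for $\lambda\leq0$, and has slopes in $\{0,\ldots,n-1\}$. Let $R_{i}$ be the number of its breakpoints in $(0,\lambda^{\ast})$, and put $R=R_{1}+\cdots+R_{n}$. Clearly, $R\leq n^{2}$.

We call $\lambda\in(0,\lambda^{\ast})$ \emph{generic} if each height $z_{i}(\lambda)$ is attained by a unique path $P_{i}=P_{i}(\lambda)$. Almost surely, all but finitely many points of $(0,\lambda^{\ast})$ are generic. Any fixed $\lambda>0$ is almost surely generic on the event $\lambda<\lambda^{\ast}$.

For a slot $e$ from $j$ to $i$, define its \emph{threshold}
$$
t_{e}=z_{j}-z_{i}+\lambda\tau_{e}.
$$
If $\lambda<\lambda^{\ast}$, then $\lambda\tau-w$ is negative on every cycle, so a walk that attains a height is a path. Hence, at a generic $\lambda$, the paths $P_{i}$ form a spanning forest $T$ whose roots are the nodes of height zero, and
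\begin{equation}
w_{e}=t_{e}\quad(e\in T),
\qquad
w_{e}>t_{e}\quad(e\notin T).
\label{E-tight}
\end{equation}

Conversely, suppose that a vector $z\geq0$ and a spanning forest rooted at its zeros satisfy \eqref{E-tight}. Summation along paths and cycles shows that $\lambda$ is generic and that $z$ is the vector of heights. In particular, deleting arcs outside $T$ changes neither the heights nor the forest.

\subsection{The parametric algorithm}

The algorithm of \cite{YTO} starts at $\lambda=0$ with the empty forest, and increases $\lambda$. For the current forest, all thresholds are affine in $\lambda$. An arc with increasing threshold receives as its key the point where $t_{e}$ reaches $w_{e}$. Each node is stored in a Fibonacci heap under the least key of its entering arcs.

A step takes the arc with the least key, say from $j$ to $i$. If $j$ lies in the subtree of $i$, this arc closes an optimal cycle, and its key is $\lambda^{\ast}$. Otherwise, the subtree of $i$ is attached to $j$, and the arcs incident to the subtree are scanned. Keys outside the subtree can only decrease, so each node $v$ of the subtree costs $O(\deg v+\log n)$ amortized operations. If no finite key remains, then $\lambda^{\ast}=\infty$.

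Almost surely, no two steps occur at the same $\lambda$. Indeed, an arc that has just left the forest has a decreasing threshold. Two successive steps at one point would therefore give equations $w_{e}=t_{e}$ and $w_{e'}=t_{e'}$ for two arcs outside the same forest. Eliminating $\lambda$ would express $w_{e'}$ as one of finitely many linear functions of the other weights.

Thus node $i$ changes its path exactly $R_{i}$ times. The algorithm finds $\lambda^{\ast}$ and all linear pieces of the heights on $(0,\lambda^{\ast})$, and the number of arithmetic and pointer operations is
\begin{equation}
O\Bigl(\sum_{i=1}^{n}(1+R_{i})(\deg i+\log n)\Bigr).
\label{E-time}
\end{equation}

\section{Preliminary results}
\label{S-PR}

Lemmas~\ref{L-scale}--\ref{L-unif} hold for arbitrary probabilities $\pi_{e}$.

\subsection{Counting breakpoints}

For $\Lambda>0$, put $\bar{\lambda}=\min(\Lambda,\lambda^{\ast})$, and let $R_{i}(\Lambda)$ be the number of breakpoints of $z_{i}$ in $(0,\bar{\lambda})$.

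\begin{lemma}
\label{L-scale}
For every node $i$,
$$
\E R_{i}(\Lambda)\leq1+\E\int_{0}^{\bar{\lambda}}|P_{i}(\lambda)|\,\frac{d\lambda}{\lambda}.
$$
\end{lemma}
\begin{proof}
Take $0<\lambda<\lambda'$ and put $\rho=\lambda/\lambda'$. Let $P$ be a sequence of slots that forms a path to $i$. Denote by $H_{P}$ the event that $\lambda'<\lambda^{\ast}$ and $P$ attains $z_{i}(\lambda')$. Denote by $H'_{P}$ the event that $\lambda<\lambda^{\ast}$ and $P$ attains both $z_{i}(\lambda)$ and $z_{i}(\lambda')$.

Given weights $w$ in $H_{P}$, multiply those on $P$ by $\rho$, and call the result $w'$. Then
$$
\lambda\tau_{e}-w'_{e}\leq\rho(\lambda'\tau_{e}-w_{e})
$$
for all arcs, with equality on $P$. Hence, for $w'$, we have $\lambda<\lambda^{\ast}$, and $P$ is optimal at $\lambda$. At $\lambda'$, the value of $P$ has increased by $(1-\rho)w(P)$, and that of any other path by no more. Thus $w'$ lies in $H'_{P}$.

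This map has Jacobian $\rho^{|P|}$ and does not decrease the density, since $f$ is nonincreasing. Therefore
$$
\Prob(H'_{P})\geq\rho^{|P|}\Prob(H_{P})\geq\bigl(1-|P|\ln(1/\rho)\bigr)\Prob(H_{P}).
$$

The events $H'_{P}$ are almost surely disjoint, and on each of them $z_{i}$ is affine on $[\lambda,\lambda']$. Summing over $P$, we see that the probability that $\lambda<\lambda^{\ast}$ and $z_{i}$ has a breakpoint in $(\lambda,\lambda')$ is at most
$$
\Prob(\lambda<\lambda^{\ast}\leq\lambda')
+
\ln(\lambda'/\lambda)\,\E\bigl[|P_{i}(\lambda')|;\ \lambda'<\lambda^{\ast}\bigr].
$$

Add these bounds over the cells of a geometric grid on $[\eta,\Lambda]$, where $\eta>0$, and refine the grid. The first terms total at most one. The second terms are expected Riemann sums of a bounded step function, and converge to its expected integral. Distinct breakpoints eventually lie in distinct cells. Fatou's lemma, followed by the limit $\eta\to0$, completes the proof.
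\end{proof}

\begin{lemma}
\label{L-height}
If $6d\Lambda\geq1$, then
$$
\E R_{i}(\Lambda)\leq3+2\ln(6d\Lambda)+6d\,\E z_{i}(\bar{\lambda}).
$$
\end{lemma}
\begin{proof}
Put $\lambda_{0}=1/(6d)$. By \eqref{E-count}, for $\lambda\leq\lambda_{0}$, the paths to $i$ with $w(P)\leq\lambda|P|$ have expected total length at most
$$
\sum_{k\geq1}k(3d\lambda)^{k}\leq12d\lambda.
$$
Since $z_{i}\geq0$, we have $w(P_{i})\leq\lambda\tau(P_{i})\leq\lambda|P_{i}|$. Hence the range $\lambda\leq\lambda_{0}$ contributes at most $2$ to the expected integral in Lemma~\ref{L-scale}.

Now let $\lambda>\lambda_{0}$. The paths with $w(P)\leq\lambda_{0}|P|$ have expected total length at most $2$, and contribute at most $2\ln(\Lambda/\lambda_{0})$. If $P_{i}$ is not such a path, then
$$
|P_{i}|/\lambda\leq w(P_{i})/(\lambda_{0}\lambda)\leq\tau(P_{i})/\lambda_{0}=6d\,z_{i}'(\lambda).
$$
Integration gives the last term.
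\end{proof}

\subsection{Closing the optimal cycle}

Let $\lambda$ be generic. If a slot $e$ leads from $i$ to a node $v$ of $P_{i}$, let $l_{e}$ be the total type of the part of $P_{i}$ from $v$ to $i$. For all other slots, put $l_{e}=0$.

\begin{lemma}
\label{L-close}
The following inequality holds:
$$
\E\int_{0}^{\lambda^{\ast}}\sum_{e}\pi_{e}f(t_{e})\,l_{e}\,d\lambda\leq1.
$$
\end{lemma}
\begin{proof}
Fix a slot $e$, and let $G_{e}$ be obtained from $G$ by setting $w_{e}=\infty$. Until further notice, we calculate $t_{e}$ and $l_{e}$ in $G_{e}$. Let $I_{e}$ be the set of points that are generic for $G_{e}$ and have $l_{e}\geq1$. It is a finite union of open intervals. On each of them, $t_{e}$ is affine with slope $l_{e}+\tau_{e}$.

Let $H_{e}$ be the event that $w_{e}=t_{e}(\lambda)$ for some $\lambda\in I_{e}$. At such a point, no arc of $G$ has weight below its threshold, so $\lambda\leq\lambda^{\ast}$. Moreover, $e$ closes a cycle of ratio $\lambda$, and so $\lambda=\lambda^{\ast}$. In particular, each positive value is taken by $t_{e}$ at most once on $I_{e}$. Since $w_{e}$ is independent of $G_{e}$, we obtain
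$$
\Prob(H_{e})=\E\int_{I_{e}}\pi_{e}f(t_{e})(l_{e}+\tau_{e})\,d\lambda.
$$

On $H_{e}$, we have $t_{e}<w_{e}$ just below $\lambda^{\ast}$, so the forests of $G$ and $G_{e}$ coincide there. The point $\lambda^{\ast}$ is generic for $G_{e}$. Hence $e$ is the only arc outside this last forest of $G$ whose threshold reaches its weight at $\lambda^{\ast}$. The events $H_{e}$ are therefore disjoint.

Finally, suppose that $\lambda$ is generic for $G$ and that $l_{e}\geq1$ in $G$. Then $e$ is outside the forest. Thus $\lambda\in I_{e}$, and both graphs give the same $t_{e}$ and $l_{e}$. The expectation in the lemma is at most $\sum_{e}\Prob(H_{e})\leq1$.
\end{proof}

\subsection{Distribution of the heights}

Fix $\lambda>0$. Regard the thresholds as functions of a vector $z\geq0$, and put
$$
U_{i}(z)=\prod_{e\text{ enters }i}\bigl(1-\pi_{e}F(t_{e}(z))\bigr).
$$
On the event $\lambda<\lambda^{\ast}$, we evaluate these functions at the heights. Set $V_{i}=U_{i}$ for a node that is not a root. For the roots, choose $V_{i}$ independently and uniformly in $(0,U_{i})$.

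\begin{lemma}
\label{L-unif}
For each Borel set $H\subseteq[0,1]^{n}$, the probability that $\lambda<\lambda^{\ast}$ and $(V_{1},\ldots,V_{n})\in H$ is at most the volume of $H$.
\end{lemma}
\begin{proof}
Since $t_{e}\leq w_{e}$, all $U_{i}$ are almost surely positive, and we consider only vectors $z$ with this property. Put $\eta_{e}=\pi_{e}f(t_{e})/(1-\pi_{e}F(t_{e}))$.

Fix the root set $S$. For a forest $T$ rooted at $S$, the affine map from $(w_{e})_{e\in T}$ to $(z_{i})_{i\notin S}$ has determinant $\pm1$. By \eqref{E-tight} and its converse, the density of these heights, on the event that $\lambda<\lambda^{\ast}$ and the root set is $S$, equals
$$
\prod_{i=1}^{n}U_{i}\cdot\sum_{T}\prod_{e\in T}\eta_{e}.
$$

Almost everywhere, the derivative of $\ln U_{i}$ in $z_{i}$ is the sum of $\eta_{e}$ over the slots that enter $i$. Its derivative in $z_{j}$, for $j\ne i$, is minus the sum over the slots from $j$ to $i$. By the directed matrix-tree theorem \cite{Chaiken}, the principal minor of this matrix on the complement of $S$ is $\sum_{T}\prod_{e\in T}\eta_{e}$. Consequently, the joint density of $(z_{i})_{i\notin S}$ and $(V_{i})_{i\in S}$ is
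$$
\det(\partial U_{i}/\partial z_{j})_{i,j\notin S}
$$
on the region where $0<V_{i}<U_{i}(z)$ for $i\in S$.

This determinant is also the Jacobian of the Lipschitz map from these variables to $(V_{1},\ldots,V_{n})$. By the area formula, it suffices to show that a vector $V$ has at most one preimage of positive density, over all choices of $S$.

Suppose that $z\ne z'$ give two such preimages. We may assume that $\max_{i}(z_{i}-z'_{i})>0$. Let $I$ be the set where this maximum is attained. It contains no zero of $z$. Since the density at $z$ is positive, some slot $e$ leads from outside $I$ to a node $i\in I$ and has $f(t_{e}(z))>0$.

On passing from $z$ to $z'$, no threshold of a slot that enters $i$ decreases, and $t_{e}$ increases strictly. Therefore $U_{i}(z')<U_{i}(z)=V_{i}$. This contradicts $V_{i}\leq U_{i}(z')$.
\end{proof}

We also need a standard fact about random digraphs.

\begin{lemma}
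\label{L-cycle}
Fix $c>1$. A loopless digraph on $n$ nodes, with each arc present independently with probability $c/n$, is acyclic with probability exponentially small in $n$.
\end{lemma}
\begin{proof}
We delete nodes one at a time. Call a node live if it has an arc from a remaining node. Reveal only which nodes are live, and always delete the least remaining node that is not.

Put $\psi_{k}=1-(1-c/n)^{k}$. When $k$ nodes remain, the sets of remaining in-neighbours of the live nodes are independent, and conditioned only on being nonempty. Each live node thus stays live in the next step with probability $\psi_{k-2}/\psi_{k-1}$. Until the procedure stops, the number of live nodes follows a Markov chain whose state at stage $k$ is binomial with parameters $n$ and $\psi_{k-1}$.

If the digraph is acyclic, every stage $k$ is reached, with at most $k$ live nodes. Take $k=\lceil\eta n\rceil$ with a small fixed $\eta>0$. Then $n\psi_{k-1}\geq(1+c)k/2$ for large $n$, and Chernoff's bound applies.
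\end{proof}

\section{Analysis of the parametric solution}
\label{S-APS}

\subsection{Matrices with identically distributed entries}

Suppose that $\pi_{e}=\alpha$ for all slots of $\bm{A}$, and $\pi_{e}=\beta$ for all slots of $\bm{B}$. Put $d=n(\alpha+\beta)$, and let $m=(n-1)d$ be the expected number of arcs.

\begin{theorem}
\label{T-main}
Let $f$ be a bounded nonincreasing density on $[0,\infty)$, and $0<\delta<1$. Assume one of the following conditions:
\begin{enumerate}
\item $d\leq1-\delta$;
\item $n\alpha\geq1+\delta$, and either $\beta=0$ or $\delta\leq\beta/\alpha\leq1/\delta$.
\end{enumerate}
Then $\E R\leq Cn$, and the parametric algorithm takes at most $C(m+n\log n)$ operations in expectation, where $C$ depends only on $f$ and $\delta$.
\end{theorem}
\begin{proof}
Below, $C$ and $c$ denote positive constants that depend only on $f$ and $\delta$, and may change from line to line. We may assume that $n$ is large.

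All degrees are at most $C(d+\log n)$, except with probability $n^{-3}$, and \eqref{E-time} is always $O(n^{3})$. The time bound therefore follows from the bound on $\E R$.

Under the first condition, $\E R\leq n/\delta$ by \eqref{E-count}, since $R$ does not exceed the number of nonempty paths. From now on, we assume the second condition. We choose a suitable $\Lambda$ of order $1/d$, prove that
\begin{equation}
\E\sum_{i=1}^{n}z_{i}(\bar{\lambda})\leq Cn/d,
\label{E-goal}
\end{equation}
and then apply Lemma~\ref{L-height}.

\smallskip
\emph{Choice of constants.}
If $F(t)\leq\kappa<1$, then $f\geq f(F^{-1}(\kappa))>0$ on $[0,t]$, and so
\begin{equation}
t\leq F(t)/f(F^{-1}(\kappa)).
\label{E-quantile}
\end{equation}
Define $\Lambda$ by $n\alpha F(\Lambda)=1+\delta/2$. Then $F(\Lambda)\leq\kappa_{0}$, where $\kappa_{0}=(1+\delta/2)/(1+\delta)$. By \eqref{E-quantile} and $f\leq1$, we have
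$$
1\leq d\Lambda\leq L
$$
for a constant $L$. Lemma~\ref{L-cycle}, applied to the arcs of type $1$ and weight at most $\Lambda$, gives
\begin{equation}
\Prob(\lambda^{\ast}>\Lambda)\leq\exp(-cn).
\label{E-tail}
\end{equation}

Put $\nu=\min(d,3L)$ and $s=1-1/\nu$. Since $\nu>1$, we have
$$
\exp(-\nu s)=\exp(1-\nu)<1/\nu=1-s.
$$
The number $\nu$ lies in the compact interval $[1+\delta,3L]$. Hence there are constants $\kappa\in[\kappa_{0},1)$ and $\varepsilon\in(0,1)$ such that
\begin{equation}
\nu\exp(-\kappa\nu s)\leq1-\varepsilon,
\qquad
1-\exp(-\kappa\nu s)\geq(1+3\varepsilon)s.
\label{E-const}
\end{equation}

Define $W$ by $dF(W)=\kappa\nu$, so that $F(W)\leq\kappa$. If $\nu=d$, then $F(W)=\kappa\geq F(\Lambda)$. Otherwise, $dF(W)=3\kappa L\geq L\geq dF(\Lambda)$. In both cases,
$$
\Lambda\leq W\leq C/d,
\qquad
f(W)\geq c.
$$

Let $K=\lceil sn\rceil$. Arrange the heights as $z_{(1)}\geq\cdots\geq z_{(n)}$, and put
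$$
J(\lambda)=\sum_{j>K}z_{(j)}(\lambda).
$$

\smallskip
\emph{The lower heights.}
We show that $\E J(\bar{\lambda})\leq Cn/d$. Let $\lambda\leq\Lambda$ be generic. Call node $i$ \emph{low} if the set $D_{i}=\{j:z_{j}\geq z_{i}\}$ has at least $K$ elements.

Let $\sigma$ be the least type of a slot. Thus $\sigma=1$ if $\beta=0$, and $\sigma=0$ otherwise. The slots of type $\sigma$ have $\pi_{e}\geq cd/n$.

Let $v_{i}$ be the first node $v$ of $P_{i}$ that satisfies
$$
z_{i}-z_{v}+\sigma\lambda\leq W.
$$
It exists because $v=i$ qualifies. The left-hand side is nonnegative at $v_{i}$. This is clear if $v_{i}$ is the root. Otherwise, it follows because the height rises by at most $\lambda\leq W$ along an arc of $P_{i}$.

Split $P_{i}$ at $v_{i}$ into an initial part $Q_{i}$ and a final part $Q'_{i}$. Put $k_{i}=|Q_{i}|$ and $l_{i}=\tau(Q'_{i})$. Then
\begin{equation}
w(Q_{i})\leq\lambda k_{i},
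\qquad
w(Q'_{i})=\lambda l_{i}-z_{i}+z_{v_{i}}\leq\lambda(l_{i}+1).
\label{E-parts}
\end{equation}
The function $J$ vanishes at zero. Its derivative is a sum of slopes $\tau(P_{i})$ of low nodes, and therefore
\begin{equation}
J(\bar{\lambda})\leq\int_{0}^{\bar{\lambda}}\sum_{i\text{ low}}(k_{i}+l_{i})\,d\lambda.
\label{E-J}
\end{equation}

If $l_{i}\geq1$, the slot $e$ of type $\sigma$ from $i$ to $v_{i}$ has $l_{e}=l_{i}$ and $0\leq t_{e}\leq W$. For this slot, $\pi_{e}f(t_{e})\geq cd/n$. Lemma~\ref{L-close} yields
\begin{equation}
\E\int_{0}^{\bar{\lambda}}\sum_{i=1}^{n}l_{i}\,d\lambda\leq Cn/d.
\label{E-l}
\end{equation}

To handle the initial parts, fix $\lambda\leq\Lambda$. Let $N_{kl}$ be the number of low nodes with $k_{i}=k$ and $l_{i}=l$, and set $N_{kl}=0$ if $\lambda\geq\lambda^{\ast}$.

Fix a sequence of slots that forms a path $P=QQ'$ to a node $i$, with $|Q|=k$ and $\tau(Q')=l$. Let $X$ be the set of its first $k$ nodes. Obtain $G_{P}$ from $G$ by emptying all slots that enter $X$, except those of $P$.

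Suppose that $i$ is low, $Q_{i}=Q$ and $Q'_{i}=Q'$. Then no arc of the forest has been removed, so $G_{P}$ has the same heights and the same set $D_{i}$ as $G$. Each $v\in X$ satisfies $z_{i}-z_{v}+\sigma\lambda>W$. Thus $X$ is disjoint from $D_{i}$, and every slot $e$ from $D_{i}$ to $X$ has $w_{e}\geq t_{e}>W$. The supposed event therefore implies two others:
\begin{enumerate}
\item[(a)] the weights of $Q$ and $Q'$ satisfy \eqref{E-parts}, and the set $D_{i}$, calculated in $G_{P}$, has at least $K$ elements and avoids $X$;
\item[(b)] all slots from this set to $X$ have weight greater than $W$ in $G$.
\end{enumerate}

Event (a) is determined by $G_{P}$. When it holds, the slots in (b) are among the emptied ones, whose weights are independent of $G_{P}$. The conditional probability of (b) is then at most
$$
\exp\bigl(-(\alpha+\beta)F(W)Kk\bigr)\leq\exp(-\kappa\nu sk).
$$

We now sum the probabilities of \eqref{E-parts} by means of \eqref{E-count}. The sum over $Q$ contributes at most $\min(d,3L)^{k}=\nu^{k}$. The sum over $Q'$, of all lengths, contributes at most $\exp(L(l+1))$. By \eqref{E-const},
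$$
\E N_{kl}\leq n(1-\varepsilon)^{k}\exp(L(l+1)).
$$

Choose a constant $M$ with $(1-\varepsilon)^{M/2}\exp(L)\leq1/2$. For $k>M(l+1)$, the last bound is at most $n(1-\varepsilon)^{k/2}2^{-l-1}$. It follows that
$$
\E\Bigl[\sum_{i\text{ low}}k_{i};\ \lambda<\lambda^{\ast}\Bigr]
\leq
M\,\E\Bigl[\sum_{i=1}^{n}l_{i};\ \lambda<\lambda^{\ast}\Bigr]+Cn.
$$
Integrating over $(0,\Lambda]$ and using \eqref{E-J} and \eqref{E-l}, we get $\E J(\bar{\lambda})\leq Cn/d$.

\smallskip
\emph{The upper heights.}
Fix $\lambda\in(0,\Lambda]$ again, and suppose that $\lambda<\lambda^{\ast}$. If $z_{i}<z_{(j)}-W$, then all slots to $i$ from the $j$ highest nodes have threshold greater than $W$. In this case,
$$
V_{i}\leq U_{i}\leq\exp(-\kappa\nu j/n).
$$
So every node with $V_{i}>\exp(-\kappa\nu j/n)$ has height at least $z_{(j)}-W$.

For independent uniform $V_{i}$, the number of such nodes would be binomial. By \eqref{E-const} and concavity, its mean would be at least $(1+2\varepsilon)j$ for all $j\leq K$. Put $j_{0}=\lceil\ln^{2}n\rceil$. Lemma~\ref{L-unif} and Chernoff's bound show that, outside an event of probability at most $n^{-3}$, the inequality $\lambda<\lambda^{\ast}$ implies
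\begin{equation}
z_{(j)}\leq z_{(\lceil(1+\varepsilon)j\rceil)}+W,
\qquad
j_{0}\leq j\leq K.
\label{E-expand}
\end{equation}

Taking $j=K$ gives $z_{(K)}\leq J/(\varepsilon K)+W$. Iterating \eqref{E-expand} gives
$$
z_{(j)}\leq z_{(K)}+W\bigl(1+\log_{1+\varepsilon}(K/j)\bigr),
\qquad
j_{0}\leq j\leq K.
$$

The path to the highest node starts at height zero and rises by at most $\lambda$ per arc. Consecutive ordered heights thus differ by at most $W$, and $z_{(j)}\leq z_{(j_{0})}+j_{0}W$ for $j<j_{0}$. Since $\sum_{j\leq K}\ln(K/j)\leq K$, summation yields
\begin{equation}
\sum_{i=1}^{n}z_{i}(\lambda)\leq(1+1/\varepsilon)J(\lambda)+CWn.
\label{E-sum}
\end{equation}

With probability at least $1-n^{-2}$, inequality \eqref{E-sum} holds at all points $\lambda=k\Lambda/n$, $k=0,\ldots,n$, that lie below $\lambda^{\ast}$. Apply it at the last such point below $\bar{\lambda}$. Between this point and $\bar{\lambda}$, each height grows by at most $\Lambda$, and $J$ does not decrease. On the exceptional event, the sum of the heights at $\bar{\lambda}$ is at most $n^{2}\Lambda$. This proves \eqref{E-goal}.

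\smallskip
\emph{Conclusion.}
By Lemma~\ref{L-height}, \eqref{E-goal} and \eqref{E-tail},
$$
\E R
\leq
n\bigl(3+2\ln(6L)\bigr)
+6d\,\E\sum_{i=1}^{n}z_{i}(\bar{\lambda})
+n^{2}\Prob(\lambda^{\ast}>\Lambda)
\leq Cn,
$$
as required.
\end{proof}

\subsection{Some special cases}

When $\beta=0$, the number $\lambda^{\ast}$ is the minimum cycle mean of $G$. By symmetry, all $R_{i}$ have the same expectation. We thus obtain the bound conjectured in \cite{YTO}.

\begin{corollary}
\label{C-YTO}
Let each arc of a loopless digraph on $n$ nodes be present independently with probability $\alpha$, where $|n\alpha-1|\geq\delta>0$. Let the weights be independent, with a bounded nonincreasing density $f$ on $[0,\infty)$. Then the algorithm of Young, Tarjan and Orlin changes the path to each node $O(1)$ times in expectation. It finds a minimum mean cycle, or reports that there is no cycle, in expected time $O(m+n\log n)$. The constants depend only on $f$ and $\delta$.
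\end{corollary}

The directed model of \cite{MW,DSW} is the case $\alpha=1$, $f(t)=\exp(-t)$.

Lemma~\ref{L-height} alone gives a bound when the graph is fixed and only the weights are random.

\begin{corollary}
Let a strongly connected loopless digraph have $n\geq2$ nodes, $m$ arcs, maximum in-degree $\Delta$ and diameter $D$. If the weights are independent and uniform on $[0,1]$, then $\E R_{i}=O(\Delta D)$ for every node. The expected running time is $O(\Delta D(m+n\log n))$.
\end{corollary}
\begin{proof}
Take $\pi_{e}=1$ on the given arcs, regarded as slots of $\bm{A}$, and $\pi_{e}=0$ elsewhere. Put $d=\Delta$ and $\Lambda=1$, so that $\bar{\lambda}=\lambda^{\ast}$.

For $0<\lambda<\lambda^{\ast}$, an arc $e$ from $j$ to $i$ satisfies $z_{j}\leq z_{i}+w_{e}\leq z_{i}+1$. Every node reaches a node of height zero in at most $D$ steps. Hence all heights are at most $D$, and it remains to apply Lemma~\ref{L-height} and \eqref{E-time}.
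\end{proof}

We now return to problem \eqref{P}. Let $\mathcal{L}$ be the list of triples
$$
(i,k,c)=\bigl(i,\ \tau(P),\ a\tau(P)-w(P)\bigr),
$$
where $P$ runs over the paths that the algorithm assigns to node $i$, including the empty one. The list has $n+R$ members. For $\theta\geq\mu$, entry $i$ of $\bm{C}_{\theta}^{\ast}\bm{1}$ equals $\bigoplus c\,\theta^{-k}$, taken over the triples with first component $i$.

\begin{corollary}
\label{C-P}
Let $\bm{A}$ and $\bm{B}$ satisfy the conditions of Theorem~\ref{T-main}. Let $\bm{p}=p\bm{1}$ and $\bm{g}=g\bm{1}$ for scalars $p$ and $g$. Let $\bm{q}$ and $\bm{h}\geq\bm{g}$ be regular vectors and $r>\mathbb{0}$, all of which may depend on the matrices. Then the minimum in problem \eqref{P} is
\begin{multline}
\theta=\mu\oplus r\oplus
\bigoplus_{(i,k,c)\in\mathcal{L}}
\Bigl((h_{i}^{-1}cg)^{1/k}
\\
\oplus(q_{i}^{-1}cg\oplus h_{i}^{-1}cp)^{1/(k+1)}
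\oplus(q_{i}^{-1}cp)^{1/(k+2)}\Bigr),
\label{E-theta}
\end{multline}
where the first term in parentheses is omitted if $k=0$. This formula has $O(n)$ terms in expectation. The minimum, both bounds in \eqref{E-u}, and the solution $\bm{C}_{\theta}^{\ast}\bm{u}$ for any one admissible $\bm{u}$ can be found in expected time $O(m+n\log n)$.
\end{corollary}
\begin{proof}
Substitute the expansion of $\bm{C}_{\theta}^{\ast}\bm{1}$ into \eqref{E-K}, and solve for $\theta$ term by term. If $k=0$, then $c=\mathbb{1}$, and the term free of $\theta$ is at most $\mathbb{1}$ because $\bm{g}\leq\bm{h}$. This gives \eqref{E-theta}. Theorem~\ref{T-main} bounds its length and the cost of producing it.

At $\lambda=a-\theta$, the reduced weights $w_{e}-t_{e}$ are nonnegative. Multiplication of $\bm{C}_{\theta}^{\ast}$ by a column or a row vector therefore takes one run of Dijkstra's algorithm.
\end{proof}

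\section{Application to project scheduling}
\label{S-PS}

\subsection{Minimum flow-time under random lags}

We take the scheduling model of \cite{Krivulin}. A project has $n$ activities with start times $\bm{x}$ and finish times $\bm{y}=\bm{A}\bm{x}$. The start times must satisfy $\bm{B}\bm{x}\leq\bm{x}$ and $\bm{g}\leq\bm{x}\leq\bm{h}$. Activity $i$ has to occupy the window $[q_{i},p_{i}]$, so that its flow-time is
$$
\max(y_{i},p_{i})-\min(x_{i},q_{i}).
$$
The largest flow-time equals $(\bm{x}^{-}\oplus\bm{q}^{-})(\bm{A}\bm{x}\oplus\bm{p})$. Minimizing it is problem \eqref{P} with $\bm{q}^{-}\bm{A}$ in place of $\bm{q}^{-}$, and with $r=\bm{q}^{-}\bm{p}$.

Suppose that the durations $a_{ii}$, the window boundaries and the latest start times $h_{i}$ are finite, and that the lags are random as in Theorem~\ref{T-main}. Suppose also that the activities share a release date $g\leq\min_{i}h_{i}$ and an upper window boundary $p$. Corollary~\ref{C-P} then gives the optimal flow-time and an optimal schedule in expected time $O(m+n\log n)$. In comparison, the general scheme in \cite{Krivulin} takes $O(n^{5})$ operations.

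\subsection{Numerical example}

Let $n=3$, $a=8$, $g=0$, $p=5$, and
$$
\bm{A}=\begin{pmatrix}2&\mathbb{0}&\mathbb{0}\\7&2&\mathbb{0}\\6&4&2\end{pmatrix},
\quad
\bm{B}=\begin{pmatrix}\mathbb{0}&\mathbb{0}&-3\\\mathbb{0}&\mathbb{0}&\mathbb{0}\\\mathbb{0}&\mathbb{0}&\mathbb{0}\end{pmatrix},
\quad
\bm{q}=\begin{pmatrix}3\\4\\4\end{pmatrix},
\quad
\bm{h}=\begin{pmatrix}2\\4\\1\end{pmatrix}.
$$
The arcs $1\to2$, $1\to3$ and $2\to3$ have type $1$ and weights $1$, $2$ and $4$. The arc $3\to1$ has type $0$ and weight $3$.

The algorithm attaches node $2$ to node $1$ at $\lambda=1$, and node $3$ to node $1$ at $\lambda=2$. It moves node $3$ to node $2$ at $\lambda=3$. The arc $3\to1$ closes a cycle at $\lambda^{\ast}=4$. Hence $R=3$ and $\mu=4$. The list $\mathcal{L}$ consists of the three triples $(i,0,0)$ and
$$
(2,1,7),\qquad(3,1,6),\qquad(3,2,11).
$$

We have $\bm{q}^{-}\bm{A}=(3,0,-2)$ and $r=2$. In \eqref{E-theta}, the triples $(i,0,0)$ contribute $4$, $5/2$ and $4$. The other three contribute $4$, $5$ and $5$. The optimal flow-time is therefore $\theta=5$.

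The lower bound in \eqref{E-u} is $\bm{1}$, which gives the earliest optimal schedule
$$
\bm{x}=(0,2,1)^{T},
\qquad
\bm{y}=(2,7,6)^{T}.
$$
Under this schedule, all three activities have flow-time $5$.

\end{document}
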